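# Consistency of Social Choice Mechanisms with Dependent Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia characterized the generalized outcome scoring rules (GOSRs) that are consistent estimators when votes are i.i.d., and showed that their error probability is $O(n^{-1/2})$. We remove the assumption of independence. We require only that the conditional distribution of each vote, given the earlier ones, belongs to a compact convex set of positive distributions determined by the ground truth.

For every such model we characterize all consistent GOSRs, and recover Xia's theorem when the sets are singletons. We also find the exact exponential rate of the error probability. For every i.i.d. model, and for almost every model whose sets are polytopes, we determine the error probability up to a constant factor. The $O(n^{-1/2})$ bound fails under arbitrarily weak dependence, and we identify the optimal exponent that replaces $1/2$.

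## 1 Introduction

A voting rule is often used to find out something that the voters observe only imperfectly, such as the best of several products. It then acts as a statistical estimator, and the first thing to ask of it is *consistency*: the probability of a wrong outcome should vanish as the electorate grows. The Condorcet Jury Theorem [6] establishes this for the majority rule on two alternatives.

Xia [14] answered the question for the broad class of *generalized outcome scoring rules (GOSRs)*, which contains the positional scoring rules, Copeland, maximin, ranked pairs and STV. His Theorem 1 characterizes the GOSRs that are consistent for a given i.i.d. model. Roughly, the rule must be correct on all tie-free profiles near the expected profile. Its behavior on ties is irrelevant, because ties have probability $O(n^{-1/2})$. His Theorems 2 and 3 show that $n^{-1/2}$ is the worst possible convergence rate.

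Real voters influence one another. A reviewer, for instance, usually reads earlier reviews before writing her own. We therefore assign to each ground truth $o$ a *set* $\Pi_o$ of distributions, and allow every joint law in which each vote has a conditional distribution in $\Pi_o$. This changes the answer. Arbitrarily weak influence can make some exact ties occur with constant probability, while other ties remain rare. A characterization has to separate the two kinds.

We make two contributions. The first is this characterization (Theorem 1). A GOSR divides the profiles into finitely many *cells*. We prove that it is inconsistent exactly when, for some $o$, there is a cell with a wrong outcome whose cone meets $\Pi_o$ and which spans the whole space together with $\Pi_o$.

The second concerns rates. We attach to each cell an exponent $I\ge0$, a codimension $\kappa$ and a ratio $\rho\ge1$. When $\Pi_o$ is a polytope, the worst-case probability of the cell lies between constant multiples of
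$$n^{-\kappa/2}e^{-nI}\qquad\text{and}\qquad n^{-\kappa/(2\rho)}e^{-nI}$$
for all large feasible $n$ (Lemma 5 and Theorem 2). The two bounds agree for all i.i.d. models and for almost all polytopes (Theorem 3). In the remaining cases convergence can be slower than $n^{-1/2}$, and we find the slowest possible rate for each strength of dependence (Theorem 4). All results allow real-valued scores.

### 1.1 Related Work

GOSRs extend the generalized scoring rules of Xia and Conitzer [18]. The results of [14] were developed further in [15], again for i.i.d. votes. Caragiannis et al. [5] studied the accuracy of common rules under i.i.d. distance-based noise.

The closest work on rates is in the smoothed model [16], where votes are independent and an adversary chooses their distributions in advance. Xia [17] proved that the histogram then falls in a polyhedron with an integer constraint matrix with probability $0$, $\exp(-\Theta(n))$, or an explicit power of $n$. He also treats non-conical polyhedra and a minimizing adversary, which we do not. For cells, our Proposition 2 sharpens the exponential case to an estimate up to a constant factor.

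Pivato [11] gave sufficient conditions for consistency with correlated voters whose average covariance vanishes. Our condition is necessary and sufficient, and covariances in our model need not vanish.

Our vote sequences are the generalized Santha–Vazirani sources of Beigi et al. [3]. Their study of randomness extraction turns on functions that have mean zero under every allowed distribution, and our spanning condition is a version of that idea relative to a cell. Brandão et al. [4] showed that adaptivity does not change the error exponents for testing between convex sets. The value of our exponent $I$ is therefore the expected one, and the work lies in the polynomial factor, which also decides consistency.

We use exponential tilting as in [2, 10] and a drift argument as in [9]. Gurel-Gurevich et al. [8] showed that a controlled martingale can hit a point with probability far above $n^{-1/2}$, although the probability still decays polynomially. Armstrong and Zeitouni [1] found the sharp exponent, and Theorem 4 relies on their result. Our Lemma 4 follows their method of comparison with a supersolution, and its exponent parallels their bound (1.10). The additional idea there is to compute the covariance of the supersolution from the votes that are still needed. This is what makes our bounds agree for almost all polytopes.

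## 2 Preliminary

Let $\mathcal L(\mathcal C)$ be the set of linear orders over a set $\mathcal C$ of $m\ge2$ alternatives, and let $d=m!$. The *histogram* of a profile $P_n=(V_1,\dots,V_n)$ is $X_n=e_{V_1}+\dots+e_{V_n}\in\mathbb R^d$, where the $e_V$ are the unit vectors. Distributions over votes are also vectors in $\mathbb R^d$. We write $\sigma(x)$ for the sum of the coordinates of $x$ and $|x|$ for its Euclidean norm. Asymptotic notation refers to $n\to\infty$, with the rule and the model fixed.

**Definition 1 ([14])** *Let $f:\mathcal L(\mathcal C)\to\mathbb R^K$, extended linearly to $\mathbb R^d$, and let $\mathrm{Order}_f(x)$ be the total preorder that ranks the components of $f(x)$ by size. Given a map $g$ from preorders to an outcome space $\mathcal O$, the rule $r(P_n)=g(\mathrm{Order}_f(X_n))$ is a* GOSR.

**Definition 2** *A* noise set *$\Pi$ is a nonempty compact convex set of everywhere positive distributions over votes. A* $\Pi$-source *is a random sequence of votes in which the conditional law of $V_t$ given $V_1,\dots,V_{t-1}$ always lies in $\Pi$. The* dependence ratio *is $\rho(\Pi)=\max\{p(V)/p'(V):p,p'\in\Pi,\ V\in\mathcal L(\mathcal C)\}$.*

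Examples are independent votes with laws in $\Pi$, and Markov chains whose initial law and transition rows lie in $\Pi$. By convexity, the definition also covers any law, such as a random field on a social network, in which each vote has a conditional distribution in $\Pi$ given *all* other votes.

**Definition 3** *A* dependent ranking model *assigns a noise set $\Pi_o$ to each $o\in\mathcal O$. Let $\mathrm{Err}_n(o)$ be the maximum of $\Pr(r(P_n)\ne o)$ over all $\Pi_o$-sources. The rule $r$ is* consistent *if $\mathrm{Err}_n(o)\to0$ for every $o$.*

When every $\Pi_o$ is a singleton $\{\pi_o\}$, these are the models and the notion of consistency in [14].

## 3 Cells of Generalized Outcome Scoring Rules

**Definition 4 (Cell)** *A* cell *is a nonempty set $Z$ consisting of all nonzero histograms with a given value of $\mathrm{Order}_f$. Its* cone *$\mathcal K_Z$ is the closed convex cone that it generates. Its* period *$\tau_Z$ is the greatest common divisor of the sizes $\sigma(z)$, $z\in Z$. Its* support *$J_Z$ is the set of votes that occur in some $z\in Z$.*

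There are finitely many cells. Each is closed under addition, and $r$ is constant on it. In this section we fix a cell $Z$ and a noise set $\Pi$, drop the subscript $Z$, and regard $\mathcal K$ as a subset of $\mathbb R^J$.

**Lemma 1** *The cone $\mathcal K$ is polyhedral: it consists of the nonnegative $x\in\operatorname{span}Z$ that satisfy the comparisons defining $Z$ weakly.*

*Let $F$ be a face of $\mathcal K$ containing a distribution $q$, and let $S=\{x\in\operatorname{span}F:\sigma(x)=0\}$. For all large multiples $n$ of $\tau$, the cell contains $\Omega(n^{\dim S/2})$ histograms of size $n$ that are within $O(\sqrt n)$ of $nq$ and within $O(1)$ of $nq+S$.*

**Proof:** Every vector in $L=\operatorname{span}Z$ satisfies the ties of the cell. Let $\mathcal K^\circ$ be the set of $x\in L$ that are positive on $J$ and satisfy the strict comparisons strictly. It is open in $L$, and it is nonempty because it contains a suitable sum of elements of $Z$. Its integer points belong to $Z$. Its rational points are dense in it, because $L$ is spanned by integer vectors. Hence $\mathcal K^\circ\subseteq\mathcal K$. The closure of $\mathcal K^\circ$ is the polyhedral cone in the statement and contains $Z$, so it equals $\mathcal K$.

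The additive group $\Lambda$ generated by $Z$ is a full-rank lattice in $L$ with $\sigma(\Lambda)=\tau\mathbb Z$. Its vectors of sum zero form a full-rank lattice in $L\cap\{\sigma=0\}$. So there is an $R$ such that every point of $L$ with sum $n\in\tau\mathbb Z$ is within $R$ of a point of $\Lambda$ with the same sum. Choose $b$ so that $\mathcal K^\circ$ contains the closed ball in $L$ of radius $R$ around $b$.

For each distribution $v\in F$ and large $n$, put
$$u_v=(n-\sigma(b)-\sqrt n)\,q+\sqrt n\,v\in F,$$
and choose $z_v\in\Lambda$ of sum $n$ within $R$ of $u_v+b$. Then $z_v\in\mathcal K+\mathcal K^\circ\subseteq\mathcal K^\circ$, so $z_v\in Z$. It satisfies both distance bounds. The distributions in $F$ form a polytope of dimension $\dim S$. This polytope contains $\Omega(n^{\dim S/2})$ points at mutual distance greater than $2R/\sqrt n$, and they give distinct $z_v$. □

We next define the quantities that govern the probability of the cell. For $\lambda\in\mathbb R^J$ let $G(p,\lambda)=\sum_{V\in J}p(V)e^{\lambda_V}$, and let $\mathcal K^*=\{\lambda\in\mathbb R^J:\lambda\cdot x\ge0\text{ for all }x\in\mathcal K\}$. The function $\lambda\mapsto\max_{p\in\Pi}G(p,\lambda)$ is strictly convex. Its sublevel sets in $\mathcal K^*$ are bounded, since their coordinates are bounded above and $\mathcal K$ contains a vector that is positive on $J$. It therefore has a unique minimizer $\lambda^*$ on $\mathcal K^*$.

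**Definition 5 (Parameters of a cell)** *Let $e^{-I}=\max_{p\in\Pi}G(p,\lambda^*)$, and let $\Pi^*$ be the set of maximizers. The* tilt *of $p\in\Pi$ is the distribution $\tilde p(V)=p(V)e^{\lambda^*_V}/G(p,\lambda^*)$ on $J$. Put*
$$Q=\{\tilde p:p\in\Pi^*\},\qquad F=\{x\in\mathcal K:\lambda^*\cdot x=0\},\qquad S=\{x\in\operatorname{span}F:\sigma(x)=0\},$$
$$\kappa=|J|-\dim(S+\operatorname{span}Q),\qquad \rho=\max\Big\{\frac{q(V)}{q'(V)}:q,q'\in Q,\ q-q'\in S,\ V\in J\Big\}.\tag{1}$$

Since $G(\cdot,\lambda^*)$ is constant on $\Pi^*$, the set $Q$ is a noise set on $J$ and $\rho\le\rho(\Pi)$.

**Lemma 2** *There is a $q^*\in Q\cap F$, so $\kappa=|J|-\dim\operatorname{span}(F\cup Q)$. Moreover, $I$ is the minimum of the relative entropy $\mathrm{KL}(q\|p)$ over distributions $q\in\mathcal K$ and $p\in\Pi$. In particular, $I=0$ if and only if $\mathcal K\cap\Pi\ne\emptyset$. In that case $J=\mathcal L(\mathcal C)$, $\lambda^*=0$, $F=\mathcal K$ and $Q=\Pi$.*

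**Proof:** The subdifferential of $\max_pG(p,\cdot)$ at $\lambda^*$ is the convex hull of the active gradients, which is $e^{-I}Q$. By optimality, some $q^*\in Q$ satisfies $q^*\cdot(\lambda-\lambda^*)\ge0$ for all $\lambda\in\mathcal K^*$. This gives $q^*\in\mathcal K^{**}=\mathcal K$ and $\lambda^*\cdot q^*=0$. For distributions $q\in\mathcal K$ and $p\in\Pi$,
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\tilde p)+\lambda^*\cdot q-\log G(p,\lambda^*)\ge I,$$
with equality when $p\in\Pi^*$ and $q=\tilde p=q^*$. If $I=0$, then $\mathcal K$ contains a positive distribution, so $J=\mathcal L(\mathcal C)$. The choice $\lambda=0$ then attains the minimum value $1$. □

The next two lemmas describe how well a source can aim at a translate of $S$. They hold for *any* noise set $Q$ on $J$ and *any* subspace $S\subseteq\{\sigma=0\}$ of $\mathbb R^J$, with $\kappa$ and $\rho$ given by (1).

**Lemma 3** *For every $R$ there is a $c>0$ such that the following holds for all large $n$. Let $q\in Q$ and $a\in\mathbb R^J$. Then there is one $Q$-source with*
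$$\Pr(X_n=z)\ge c\,n^{-(\kappa+\dim S)/2}$$
*for every histogram $z$ on $J$ of size $n$ that is within $R\sqrt n$ of $nq$ and within $R$ of $a+S$. This remains true if an initial segment of at most $\sqrt n$ votes in $J$ is prescribed.*

**Proof:** The source will be i.i.d. except for its last $T=\lceil\sqrt n\rceil$ votes, which correct the deviation in all directions that $Q$ can influence.

Let $U=\operatorname{span}(Q-Q)$. Choose $D\subseteq U$ with $S\oplus D=S+U$, so that $\dim D=|J|-1-\kappa-\dim S$. Let $\xi:\mathbb R^J\to D$ be a linear projection that vanishes on $S$. Fix $p^\circ$ in the relative interior of $Q$, and $\eta>0$ such that $p^\circ+u\in Q$ for all $u\in U$ with $|u|\le2\eta$.

**Step 1: steering.** For $y\in D$ with $|y|\le\eta T$ we define a source of length $T$, with histograms $Y_t$. Put $W_t=\xi(Y_t-tp^\circ)-ty/T$, and draw the next vote from
$$p^\circ+y/T-\eta W_t/|W_t|\in Q,$$
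omitting the last term if $W_t=0$. The increments of $W_t$ are bounded by a constant $b$ and have conditional mean $-\eta W_t/|W_t|$ when $W_t\neq0$.

We have $|x+v|\le|x|+x\cdot v/|x|+|v|^2/(2|x|)$ for $x\ne0$. Hence $|W_t|$ has drift at most $-\eta/2$ whenever $|W_t|\ge b^2/\eta$. For a small constant $\theta>0$ it follows that
$$\mathbb E\,e^{\theta|W_{t+1}|}\le(1-\theta\eta/4)\,\mathbb E\,e^{\theta|W_t|}+e^{\theta(b+b^2/\eta)}.$$
These expectations are thus bounded uniformly in $t$, $T$ and $y$. So there is a constant $R_1$ such that, with probability at least $1/2$,
$$|\xi(Y_T-Tp^\circ)-y|\le R_1.\tag{2}$$

**Step 2: choosing $y$.** Let $R_2=R_1+R\|\xi\|$. Take a set $\Gamma\subseteq D$ of $\Omega(T^{\dim D})$ points of norm at most $\eta T$, at mutual distance greater than $2R_2$. Draw the first $n-T$ votes i.i.d. from $q$. If their histogram is $x$, run Step 1 for a point $y(x)\in\Gamma$ nearest to $\xi(a-x-Tp^\circ)$.

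Fix a target $z$. Take any $y\in\Gamma$ and any histogram $Y_T$ of size $T$ satisfying (2), and let $x=z-Y_T$. Then
$$\xi(a-x-Tp^\circ)=\xi(a-z)+\xi(Y_T-Tp^\circ)$$
is within $R_2$ of $y$, so $y(x)=y$. Also, $x$ is an integer vector of sum $n-T$ within $O(\sqrt n)$ of $(n-T)q$. By Stirling's formula, the first phase produces $x$ with probability $\Omega(n^{-(|J|-1)/2})$, uniformly in $q\in Q$. A prescribed initial segment changes the required histogram and the number of draws by $O(\sqrt n)$, so it does not affect this estimate.

Different pairs $(y,Y_T)$ describe disjoint events. Summing over them gives $\Pr(X_n=z)=\Omega(|\Gamma|\,n^{-(|J|-1)/2})$, as claimed. □

**Lemma 4** *Fix $\beta,\delta>0$. Let $V_1,\dots,V_n$ be random votes in $J$, and let $w_t\in[0,1]$ be a function of $V_1,\dots,V_{t-1}$. Suppose that after every history, the conditional law of $V_t$ lies in $Q$ or $w_t\le e^{-\delta}$. Then*
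$$\mathbb E\big[w_1\cdots w_n\,e^{-\beta\operatorname{dist}(X_n,\,a+S)}\big]=O(n^{-\kappa/(2\rho)}),$$
*uniformly over such processes and over $a\in\mathbb R^J$ with $\sigma(a)=n$.*

**Proof:** We may assume $\kappa\ge1$. We will construct a potential, similar to a Gaussian density, that is almost a supermartingale.

**Step 1: a linear bound on the covariance.** Let $\phi:\mathbb R^J\to\mathbb R^\kappa$ be linear and onto, with kernel $S+\operatorname{span}Q$, and write $\phi_V=\phi(e_V)$. Under $q\in Q$, the vector $\phi_V$ has mean zero and covariance $\Sigma_q=\sum_Vq(V)\phi_V\phi_V^\top$. This matrix is positive definite, uniformly in $q$.

Fix $V$. For a point in the image of $Q$ in $\mathbb R^J/S$, consider the largest and the smallest value of $q(V)$ over its preimages $q\in Q$. The largest value is a concave function of the point and the smallest is convex. By (1), the former is at most $\rho$ times the latter. When a concave function lies below a convex one, and both are finite on the same convex set, an affine function lies between them [12, Theorem 31.1]. Since $\sigma=1$ on $Q$ and $\sigma=0$ on $S$, we obtain a linear functional $\ell_V$ that vanishes on $S$ and satisfies $q(V)\le\ell_V(q)\le\rho\,q(V)$ on $Q$.

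The linear map $A(x)=\sum_V\ell_V(x)\phi_V\phi_V^\top$ thus vanishes on $S$, and
$$\Sigma_q\preceq A(q)\preceq\rho\,\Sigma_q\qquad(q\in Q).\tag{3}$$

Call a vector $N$ with $s=\sigma(N)>0$ *$\varepsilon$-regular* if $\operatorname{dist}(N,sQ+S)\le\varepsilon s$. Fix $\varepsilon>0$ so small that all eigenvalues of $A(N)$ are $\Theta(s)$ for $2\varepsilon$-regular $N$. Fix $q_0\in Q$ and put
$$N_t=a+s_0q_0-X_t,$$
which has sum $s=n-t+s_0$. The large constant $s_0$ is chosen last.

**Step 2: irregular states.** Suppose that $N_t$ is not $\varepsilon$-regular. By separation there is a unit vector $u\perp S$ with $u\cdot N_t\ge s\mu+\varepsilon s$, where $\mu=\max_{q\in Q}u\cdot q$. Hence
$$\operatorname{dist}(X_n,a+S)\ge u\cdot(a-X_n)\ge\varepsilon s-\sum_{i>t}(u_{V_i}-\mu).$$
Let $\theta=\min\{\beta,\delta/2,1/2,\varepsilon/8\}$. Since $|u_V-\mu|\le2$, each factor $w_ie^{\theta(u_{V_i}-\mu)}$ has conditional expectation at most $e^{4\theta^2}$, under either alternative of the hypothesis. With $c_1=\theta\varepsilon/2$ we get
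$$\mathbb E\big[w_{t+1}\cdots w_n\,e^{-\beta\operatorname{dist}(X_n,a+S)}\mid V_1,\dots,V_t\big]\le e^{-c_1s}.\tag{4}$$

**Step 3: the potential.** For $y\in\mathbb R^\kappa$ define the linear functional
$$b_y(x)=y\cdot\phi(x)-\tfrac12y^\top A(x)y-B|y|^3\sigma(x).$$
For $|y|\le1$ and $q\in Q$, Taylor expansion gives
$$\mathbb E_q\exp\big(y\cdot\phi_V-\tfrac12y^\top A(e_V)y\big)=1+\tfrac12y^\top(\Sigma_q-A(q))y+O(|y|^3).$$
By (3), we can therefore fix the constant $B>0$ so that
$$\mathbb E_q\,e^{b_y(e_V)}\le e^{-|y|^3}.\tag{5}$$

Choose $\eta\in(0,1]$ so small that $b_y(e_V)\le\delta/2$ for $|y|\le\eta$, and that $\eta|\phi(N)|\le c_1s/2$ for all $2\varepsilon$-regular $N$. For such $N$ define
$$h(N)=\max_{|y|\le\eta}b_y(N),\qquad\Phi(N)=(\det A(N))^{-1/(2\rho)}e^{-h(N)}.$$
Then $0\le h(N)\le c_1s/2$. Consequently, for $s\ge1$,
$$\Phi(N)=O(s^{-\kappa/(2\rho)})\qquad\text{and}\qquad\Phi(N)=\Omega(e^{-c_1s}).\tag{6}$$

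Suppose that $N=N_t$ is $\varepsilon$-regular and $t<n$. For large $s_0$, every $N-e_V$ is $2\varepsilon$-regular. We claim that, conditionally on the history,
$$w_{t+1}\,\mathbb E\,\Phi(N_{t+1})\le(1+O(s^{-4/3}))\,\Phi(N).\tag{7}$$
Write $A=A(N)$. Passing from $N$ to $N-e_V$ multiplies the determinant factor by
$$\exp\Big(\frac{\operatorname{tr}(A^{-1}A(e_V))}{2\rho}+O(s^{-2})\Big)\le e^{C_1/s}$$
for a constant $C_1$. Let $y$ attain $h(N)$. Then $h(N-e_V)\ge h(N)-b_y(e_V)$. There are three cases.

*Case 1: $w_{t+1}\le e^{-\delta}$.* The left side of (7) is at most $e^{-\delta/2+C_1/s}\Phi(N)\le\Phi(N)$.

*Case 2: the next vote has law $q\in Q$, and $|y|^3\ge C_1/s$.* Then (7) follows from (5).

*Case 3: the next vote has law $q\in Q$, and $|y|^3<C_1/s$.* Put $y'=y-A^{-1}\phi_V$, so that $|y'-y|=O(1/s)$. For large $s_0$, both $y$ and $y'$ lie in the open ball of radius $\eta$. The function $v\mapsto b_v(N)$ has zero gradient at $y$, and Hessian $-A+O(s^{2/3})$ between $y$ and $y'$. The function $v\mapsto b_v(e_V)$ has gradient $\phi_V+O(s^{-1/3})$ there. Thus
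$$b_{y'}(N)=h(N)-\tfrac12\phi_V^\top A^{-1}\phi_V+O(s^{-4/3}),$$
$$b_{y'}(e_V)=b_y(e_V)-\phi_V^\top A^{-1}\phi_V+O(s^{-4/3}).$$
Using $h(N-e_V)\ge b_{y'}(N)-b_{y'}(e_V)$ and $b_y(e_V)=O(s^{-1/3})$, we obtain
$$\frac{\Phi(N-e_V)}{\Phi(N)}\le e^{b_y(e_V)}+\frac12\operatorname{tr}\Big(A^{-1}\Big(\frac{A(e_V)}\rho-\phi_V\phi_V^\top\Big)\Big)+O(s^{-4/3}).$$
The first term has expectation at most $1$ by (5). The second has expectation $\frac12\operatorname{tr}(A^{-1}(A(q)/\rho-\Sigma_q))$, which is at most $0$ by (3). This proves (7).

**Step 4: stopping.** If $N_0$ is not $\varepsilon$-regular, then (4) proves the lemma. Otherwise let $\nu$ be the first time at which $N_t$ is not $\varepsilon$-regular, or $n$ if there is none. The vector $N_\nu$ is $2\varepsilon$-regular.

At time $\nu$, the left side of (4) is at most $e^{-c_1s}$ if $\nu<n$. If $\nu=n$, it is at most $1$ and $s=s_0$. By (6), it is $O(\Phi(N_\nu))$ in both cases. Finally, (7) and the convergence of $\sum s^{-4/3}$ give
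$$\mathbb E[w_1\cdots w_\nu\Phi(N_\nu)]=O(\Phi(N_0))=O(n^{-\kappa/(2\rho)}).\qquad\square$$

We now return to the cell $Z$ and the parameters of Definition 5. Let $B_n(Z)$ be the maximum of $\Pr(X_n\in Z)$ over all $\Pi$-sources. It is zero unless $\tau$ divides $n$.

**Lemma 5** *For large multiples $n$ of $\tau$, we have $B_n(Z)=\Omega(n^{-\kappa/2}e^{-nI})$ and $B_n(Z)\le e^{-nI}$. If $\Pi$ is a polytope or $I=0$, then also $B_n(Z)=O(n^{-\kappa/(2\rho)}e^{-nI})$.*

**Proof:** Consider a source with conditional laws $p_t$. Let $\tilde{\mathbb E}$ refer to the process on $J$ with conditional laws $\tilde p_t$, and put $w_t=e^IG(p_t,\lambda^*)\le1$. Comparing the probabilities of each sequence in $J^n$ gives
$$\Pr(X_n\in Z)=e^{-nI}\,\tilde{\mathbb E}\big[w_1\cdots w_n\,e^{-\lambda^*\cdot X_n}\,\mathbf 1\{X_n\in Z\}\big].\tag{8}$$
This is at most $e^{-nI}$, because $\lambda^*\in\mathcal K^*$.

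For the lower bound, take the histograms that Lemma 1 provides for $F$ and $q^*$. By Lemma 3, some $Q$-source hits this set with probability $\Omega(n^{-\kappa/2})$. It is the tilt of a source with all $p_t\in\Pi^*$, for which all $w_t=1$. On the target set $\lambda^*\cdot z=O(1)$, because $\lambda^*$ vanishes on $nq^*+S$. Now apply (8).

For the last bound, note that the seminorm $x\mapsto\operatorname{dist}(x-\sigma(x)q^*,S)$ vanishes on $F$. The cone $\mathcal K$ has finitely many generators, and each lies in $F$ or has positive inner product with $\lambda^*$. So for some $\beta>0$,
$$\lambda^*\cdot x\ge\beta\operatorname{dist}(x,\,nq^*+S)\qquad(x\in\mathcal K,\ \sigma(x)=n).\tag{9}$$
If $I=0$, then every $\tilde p_t$ lies in $Q$. If $\Pi$ is a polytope, backward induction shows that $B_n(Z)$ is attained by a source that uses only vertices of $\Pi$. A vertex in $\Pi^*$ has its tilt in $Q$, and the other vertices have $w_t\le e^{-\delta}$ for a fixed $\delta>0$. In both cases (8), (9) and Lemma 4 give the bound. □

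## 4 GOSRs as Consistent Estimators for Dependent Votes

Call a cell *wrong for $o$* if its outcome differs from $o$. We can now prove our main theorem.

**Theorem 1** *A GOSR is consistent w.r.t. a dependent ranking model if and only if, for every $o\in\mathcal O$ and every cell $Z$ that is wrong for $o$,*
$$\mathcal K_Z\cap\Pi_o=\emptyset\qquad\text{or}\qquad\operatorname{span}(Z\cup\Pi_o)\ne\mathbb R^d.$$
*If the condition fails for $o$, then there is a single infinite $\Pi_o$-source with $\limsup_n\Pr(r(P_n)\ne o)>0$.*

**Proof:** Fix $o$ and a wrong cell $Z$. If $\mathcal K_Z\cap\Pi_o=\emptyset$, then $I>0$ by Lemma 2, and $B_n(Z)\to0$ by Lemma 5. Otherwise $I=0$ and $\kappa=d-\dim\operatorname{span}(Z\cup\Pi_o)$. If $\kappa\ge1$, Lemma 5 again gives $B_n(Z)\to0$. Summing over the finitely many wrong cells proves the "if" direction.

If the condition fails, then some wrong cell has $I=\kappa=0$, and $Q=\Pi_o$. By Lemmas 1 and 3 there is a $c>0$ with the following property. For every large multiple $n$ of $\tau_Z$, every history of at most $\sqrt n$ votes can be continued by a $\Pi_o$-source so that $X_n\in Z$ with probability at least $c$. Concatenate these continuations along $n_{i+1}=n_i^2$, where $n_1$ is a large multiple of $\tau_Z$. The resulting source errs with probability at least $c$ at every $n_i$. □

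Let us check that this contains [14, Theorem 1]. Take $\Pi_o=\{\pi_o\}$, and assume as in [14] that no two components of $f$ are identical. The condition fails exactly when a wrong cell spans $\mathbb R^d$ and its cone contains $\pi_o$. A cell spans $\mathbb R^d$ if and only if its preorder is a linear order. By Lemma 1, its cone then contains $\pi_o$ if and only if that order extends $\mathrm{Order}_f(\pi_o)$. The realizable linear orders with this property form Xia's neighborhood $\mathrm{Nbr}_f(\pi_o)$, by [14, Definition 9 and Lemma 2].

The following example, modeled on the rule in [14, Theorem 3], illustrates the spanning condition.

**Example 1** Let $\mathcal O=\mathcal C=\{c_1,c_2,c_3\}$, and let $n_i$ count the votes with $c_i$ on top. Let $r$ be plurality with fixed tie-breaking, except that it returns $c_2$ when $n_1>n_2=n_3$. This is a GOSR. Fix $\rho\ge1$. Let $\Pi_{c_i}$ consist of the distributions that give probability $(1-\theta)/2$ to each ranking with $c_i$ on top and $\theta/4$ to each other ranking, for $\theta\in[1/(2\rho),1/2]$. Its dependence ratio is $\max\{\rho,2-1/\rho\}=\rho$.

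The cone of a wrong cell meets $\Pi_o$ only for $o=c_1$ and the cell $n_1>n_2=n_3$. This cell and $\Pi_{c_1}$ both lie in the hyperplane $n_2=n_3$, so $r$ is consistent. Now replace $\Pi_{c_1}$ by an arbitrarily small closed neighborhood of it in the simplex. For independent votes the error is still $O(n^{-1/2})$, by Proposition 2 below. For dependent votes $r$ is inconsistent.

When the noise sets are full-dimensional, Lemma 3 also settles consistency for rules that are not GOSRs.

**Proposition 1** *Suppose that every $\Pi_o$ spans $\mathbb R^d$. Let $r$ be any deterministic anonymous rule, and let $\Delta_n(o)$ be the distance from $n\Pi_o$ to the set of histograms of size $n$ on which $r\ne o$ (infinite if there are none). Then $r$ is consistent if and only if $\Delta_n(o)/\sqrt n\to\infty$ for every $o$.*

**Proof:** For any source, $\sum_tp_t\in n\Pi_o$ and $\mathbb E|X_n-\sum_tp_t|^2\le n$. Hence $\mathrm{Err}_n(o)\le n/\Delta_n(o)^2$. Conversely, suppose that $\Delta_n(o)\le R\sqrt n$ for infinitely many $n$. Apply Lemma 3 with $Q=\Pi_o$, $S=\{0\}$, and $a$ a nearest wrong histogram. Since $\kappa=0$, some source hits $a$ with probability at least $c$. □

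## 5 Tight Convergence Rates

Fix $o$. Let $I_Z,\kappa_Z,\rho_Z$ be the parameters of a cell $Z$ w.r.t. $\Pi_o$, and let $\mathcal Z_n$ be the set of wrong cells whose period divides $n$.

**Theorem 2** *For every GOSR and every noise set $\Pi_o$ there are $c,C>0$ such that, for all large $n$,*
$$c\sum_{Z\in\mathcal Z_n}n^{-\kappa_Z/2}e^{-nI_Z}\le\mathrm{Err}_n(o)\le\sum_{Z\in\mathcal Z_n}e^{-nI_Z}.$$
*If $\Pi_o$ is a polytope, then also $\mathrm{Err}_n(o)\le C\sum_{Z\in\mathcal Z_n}n^{-\kappa_Z/(2\rho_Z)}e^{-nI_Z}$. In particular, for every i.i.d. model,*
$$\mathrm{Err}_n(o)=\Theta\Big(\sum_{Z\in\mathcal Z_n}n^{-\kappa_Z/2}e^{-nI_Z}\Big).\tag{10}$$

**Proof:** The error lies between the maximum and the sum of $B_n(Z)$ over $Z\in\mathcal Z_n$, so Lemma 5 applies. For a singleton, every $\rho_Z$ equals $1$. □

Formula (10) gives the exact order of the error for each rule and each i.i.d. model, where [14, Theorem 2] gives an upper bound. We next show that it remains true for almost all polytopes.

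**Theorem 3** *Fix a GOSR, an outcome $o$ and $j\ge1$. For Lebesgue-almost every tuple $(p_1,\dots,p_j)$ of positive distributions, (10) holds for $\Pi_o=\operatorname{conv}\{p_1,\dots,p_j\}$.*

**Proof:** By Theorem 2, it suffices to show that a fixed cell has $\kappa=0$ or $\rho=1$ for almost every tuple. There are finitely many possibilities for the face $F$ and for the set of indices $i$ with $p_i\in\Pi^*$. Fix both, and say that the indices are $1,\dots,a$.

Let $E=\mathbb R^J/\operatorname{span}F$ and $k=\dim E$. The hyperplane $\{\sigma=1\}$ maps onto $E$, because $F$ contains a distribution. Let $t$ be the rank of the images of $\tilde p_1,\dots,\tilde p_a$ in $E$. Then $\kappa=k-t$, and $t\le a-1$ because $Q$ meets $F$.

*Case 1: $I=0$.* Here $\tilde p_i=p_i$. For almost every tuple the images have the maximal rank $\min\{a,k\}$. Since $t<a$, this forces $t=k$, so $\kappa=0$.

*Case 2: $I>0$.* If $t=a-1$, then $\operatorname{span}Q\cap\operatorname{span}F$ is the line through $q^*$. No two distinct points of $Q$ then differ by an element of $S$, so $\rho=1$. It remains to show that each value $t\le a-2$ occurs only on a null set.

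We count dimensions. All sets and maps below are definable in the real exponential field, which is o-minimal [13]. Hence the dimension of a fibered set is at most that of its base plus that of its largest fiber, and maps do not increase dimension [7, Chapter 4].

The restriction $p_i|_J$ ranges over an open subset of an affine space of dimension $d'$, where $d'=d-1$ if $J=\mathcal L(\mathcal C)$ and $d'=|J|$ otherwise. Given $(\lambda^*,I)$, the tilts $\tilde p_1,\dots,\tilde p_a$ lie in an affine space $H$ of dimension $d'-1$. If $J\ne\mathcal L(\mathcal C)$, take $H=\{\sigma=1\}$. If $J=\mathcal L(\mathcal C)$, take
$$H=\Big\{x:\sigma(x)=1,\ \sum_Vx_Ve^{-\lambda^*_V}=e^I\Big\}.$$
These two equations are independent. Indeed, a constant vector $\lambda^*$ would be zero because $\lambda^*\cdot q^*=0$, and this would give $I=0$.

Since $q^*\in H$, the image of $H$ in $E$ is a linear subspace, of dimension $k'\in\{k,k-1\}$. If $k'=k-1$, comparing dimensions shows that $H$ contains all of $\operatorname{span}F\cap\{\sigma=1\}$. Evaluating the second equation at a fixed distribution in $F$ then determines $I$ from $\lambda^*$. The vector $\lambda^*$ lies in the $k$-dimensional space $F^\perp$. So for either value of $k'$, the pairs $(\lambda^*,I)$ form a set of dimension at most $k'+1$.

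Among the $a$-tuples of points of $H$, those whose images have rank $t$ form a set of codimension $(k'-t)(a-t)$. The restrictions $p_1|_J,\dots,p_a|_J$ are determined by $\lambda^*$, $I$ and the tilts. They therefore lie in a set of dimension at most
$$k'+1+a(d'-1)-(k'-t)(a-t)=ad'-(k'-t+1)(a-t-1).$$
This is less than $ad'$ when $t\le a-2$, so the corresponding tuples form a null set. □

For comparison, we record the rate in the smoothed model of [16, 17]. Convexity is no restriction there, since the probability of a cell is affine in the distribution of each voter.

**Proposition 2** *For any noise set $\Pi$ and any cell $Z$, the maximum of $\Pr(X_n\in Z)$ over independent votes with laws in $\Pi$ is $\Theta(n^{-k/2}e^{-nI})$ for large multiples $n$ of $\tau$, where $k=|J|-\dim F$.*

**Proof:** For the lower bound, repeat the proof of Lemma 5, applying Lemma 3 to the noise set $\{q^*\}$. The resulting source can be taken i.i.d.

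For the upper bound use (8) and (9). The tilted votes are independent and their laws are uniformly positive on $J$. Each can thus be drawn from the uniform distribution on $J$ with a fixed probability $\epsilon>0$, and from a residual distribution otherwise. Except with exponentially small probability, at least $\epsilon n/2$ votes are drawn uniformly. Condition on which votes these are, and on the histogram $x$ of the others. Now apply Lemma 4 to the uniform votes, with the singleton noise set, all $w_t=1$, and $a=nq^*-x$. For this noise set, (1) gives codimension $k$ and ratio $1$. □

Thus dependence never changes the exponent $I$. For almost all polytopes, its whole effect is to multiply the probability of a cell by $\Theta(n^{(k-\kappa)/2})$.

Finally, we determine how slowly a consistent GOSR can converge. We use the following one-dimensional case of results of Armstrong and Zeitouni. Here $\alpha(\rho)$ is their exponent $\alpha(1,1/\rho)$.

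**Lemma 6 ([1, Corollary 1.1 with the discussion following it, and Theorem 2.7])** *There is a function $\alpha$ with $\alpha(1)=1/2$, $0<\alpha(\rho)<1/2$ for $\rho>1$, and $\alpha(\rho)\to0$ as $\rho\to\infty$, such that the following hold for every $v>0$.*

*(1) Uniformly over real martingales that start at $0$, have increments bounded by a given constant, and have conditional variances in $[v,\rho v]$, we have $\Pr(M_n=0)=O(n^{-\alpha(\rho)})$.*

*(2) Let $\rho v<1$. Consider the walk from $0$ that steps $+1$ or $-1$ with probability $\theta/2$ each and otherwise stays, where $\theta\in[v,\rho v]$ is chosen adaptively. The maximum of $\Pr(M_n=0)$ is $\Theta(n^{-\alpha(\rho)})$.*

Their Theorem 2.7 applies to part (2) because, after rescaling, the walk has the same Pucci operator as the class in their Corollary 1.1. Their reachability assumption holds with a target radius of half a step.

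**Theorem 4** *Let $\rho\ge1$. If a GOSR is consistent and $\rho(\Pi_o)\le\rho$, then $\mathrm{Err}_n(o)=O(n^{-\alpha(\rho)})$. For every $\rho$ there are a model with dependence ratio $\rho$, a consistent GOSR and an outcome $o$ with $\mathrm{Err}_n(o)=\Theta(n^{-\alpha(\rho)})$.*

**Proof:** Wrong cells whose cones miss $\Pi_o$ have exponentially small probability. For any other wrong cell $Z$, Theorem 1 provides a nonzero linear functional $\phi$ that vanishes on $Z\cup\Pi_o$. Under every $\Pi_o$-source, $\phi(X_t)$ is a martingale with bounded increments. Its conditional variances $\sum_Vp(V)\phi(e_V)^2$ lie in $[v,\rho v]$, where $v>0$ is their minimum over $p\in\Pi_o$. Since $X_n\in Z$ implies $\phi(X_n)=0$, Lemma 6(1) gives the upper bound.

For tightness, take the original model of Example 1 with $o=c_1$. The difference $n_2-n_3$ is the walk of Lemma 6(2) with $v=1/(2\rho)$. By Azuma's inequality, under every source $n_1>\max\{n_2,n_3\}$ except with exponentially small probability. Outside this exceptional event, $r$ errs exactly when $n_2=n_3$. □

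For $\rho=1$ we recover the order $n^{-1/2}$ of [14, Theorems 2 and 3]. For every $\rho>1$ the worst case is strictly slower, and no positive exponent is valid for all $\rho$.

## 6 Future Work

Theorem 1 and the exponent $I$ cover all noise sets, but we have not determined the polynomial factor in every case. A gap remains for cells with $\kappa\ge1$ and $\rho>1$, and for cells with $\kappa\ge1$ and $I>0$ when the noise set is not a polytope. It would also be useful to know how the constants depend on the number of alternatives, and which estimators are minimax under dependent votes for a fixed $n$.
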